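\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Detecting truncation of a tail\\ by an unknown increasing bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The tests for right truncation used in extreme value statistics assume that all observations share one truncation point. In applications such as induced seismicity, the suspected bound grows with time or with other covariates in an unknown way. We determine exactly how much truncation of this kind can be detected. Let the bound be an arbitrary increasing function of $d$ covariates, observed on a grid of $n=m^d$ points, and let $N$ measure the number of observations that it removes. If $N\ge t(\log m)^{d/2}$, the best power that can be guaranteed at level $q$ converges to $\Phi(t/c_d+\Phi^{-1}(q))$. We give a variational formula for $c_d$ and solve it for one covariate, where $c_1=0.766\ldots$. The upper bound on the power holds even when the parent distribution is known. It is attained, for all regular parents, by a single test that is valid in every max-domain of attraction with extreme value index $\xi\neq-1$, without second order conditions. For one covariate the optimal statistic is an explicit function of the ranks of the running maxima.
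\end{abstract}

\section{Introduction}

A parent distribution function $F$ truncated at $T$ gives observations with distribution function $F(x)/F(T)$, $x\le T$. The amount of truncation is described by the odds
\[
D_T=\frac{1-F(T)}{F(T)} .
\]
Aban {\it et al.} (2006) studied this model for a Pareto parent and proposed a test for truncation based on the sample maximum. Beirlant {\it et al.} (2014) treated Pareto-type parents and let $T$ grow with the sample size $n$. They stressed that one rarely knows whether a given data set is truncated, and they listed two extensions among their open problems: to all max-domains of attraction, and to covariate information, with earthquakes as the motivating case. Further tests were given by Beirlant {\it et al.} (2016) for Pareto-type parents and by Beirlant {\it et al.} (2017) for an extreme value index (EVI) $\xi>-1/2$. See Chakrabarty and Samorodnitsky (2012) for a related model. In all this work the observations have a common truncation point.

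Often the suspected bound increases along the sample. McGarr (2014) proposed that the size of induced earthquakes is limited by the volume of fluid injected so far, whereas van der Elst {\it et al.} (2016) found the observed maxima compatible with no bound at all. The question is still being tested on data; see Schultz {\it et al.} (2026). Since there is no agreement on the form of the bound, it is natural to assume only that it increases. We ask how much truncation is then needed for detection, and which test is best.

Let $n=m^d$ and index the observations by $i\in\{1,\ldots,m\}^d$, ordered coordinatewise. For $d=1$ this just means that the data are sorted by time, or by any covariate without ties. Let $F$ be continuous and let the $X_i$ be independent with
\begin{equation}\label{model}
\PP(X_i\le x)=\frac{F(x)}{F(T_i)},\quad x\le T_i,\qquad\text{where } T_i\le T_j\le\infty \text{ for } i\le j
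\end{equation}
and $F(T_i)>0$. Put
\begin{equation}\label{N}
\theta_i=\log(1+D_{T_i})=-\log F(T_i),\qquad N=\sum_i\theta_i,\qquad L=\log m .
\end{equation}
An untruncated sample respects all the bounds with probability $e^{-N}$. When the odds are small, $N$ is close to the expected number of observations lost, and for a common high truncation point $N\sim nD_T$. We test
\[
H_0:\ N=0\qquad\text{against}\qquad H_1(t):\ N\ge tL^{d/2}.
\]
Our main result is that the best worst-case power at level $q$ converges to
\begin{equation}\label{power}
\Phi\bigl(t/c_d+\Phi^{-1}(q)\bigr),
\end{equation}
where $\Phi$ is the standard normal distribution function, $0<c_d<\infty$, and $c_1=0.766\ldots$. The limit is the same whether $F$ is known or unknown.

For known $F$ the variables $-\log F(X_i)-\theta_i$ are standard exponential, so that (\ref{model}) is a monotone regression model with one-sided errors. The closest theoretical work concerns such boundary models. Rei\ss{} and Selk (2017) constructed unbiased estimators of integrals of H\"older and of monotone boundaries, and Rei\ss{} and Wahl (2019) found minimax rates of testing over H\"older balls. For monotone alternatives in Gaussian noise, Wei {\it et al.} (2019) found the testing radius up to a constant factor. We are not aware of earlier results on the rate or the constant in (\ref{power}), even for known $F$. The general plan of obtaining exact constants from an extremal problem for mixtures of alternatives is that of Ingster and Suslina (2003).

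In Section 2 we construct the test. Section 3 contains the asymptotic results, and Section 4 some examples. The proofs are given in the Appendices.

\section{Statistical methods for truncation by an increasing bound}

For a vector $z$ with positive coordinates, $|z|$ denotes the product of the coordinates. For a set, $|S|$ denotes its volume. Operations on vectors act coordinatewise. Let $F_n$ be the empirical distribution function of all $n$ observations, and put
\begin{equation}\label{Vhat}
M_i=\max_{j\le i}X_j,\qquad \hat V_i=-|i|\log F_n(M_i),\qquad \hat V(z)=\hat V_{\lceil z\rceil}.
\end{equation}
Under $H_0$ the variable $-|i|\log F(M_i)$ is standard exponential, and truncation makes it larger. It is essentially the statistic of Aban {\it et al.} (2006) for the observations up to $i$, and $\hat V_i$ is its rank version.

We begin with $d=1$. Let $H(a)=\int_0^a s^{-1}(e^s-1)\,ds$, let $a_0=1.535\ldots$ be the positive root of
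\begin{equation}\label{a0}
2a^2H(a)=(e^a-1)(a^2+a-1+e^{-a}),
\end{equation}
and put $\beta=a_0^2/\{(1+a_0)(e^{a_0}-1)\}=0.255\ldots$. Define $w(a)=0$ for $a<a_0$ and
\begin{equation}\label{w}
w(a)=a+\frac1{1+a}+\frac1{(1+a)^2}-\Bigl(1+a_0+\frac1{1+a_0}-\beta e^{a_0}\Bigr),\qquad a\ge a_0 .
\end{equation}
The constant in brackets is $1.744\ldots$. We propose the statistic
\begin{equation}\label{Wstar}
W_n^*=\sum_{i=1}^n \frac{w(\hat V_i)}{i}.
\end{equation}

To explain this choice and to treat general $d$ we need some geometry. Write points of $(0,\infty)^{d+1}$ as $p=(z,u)$ with $z\in(0,\infty)^d$. A \emph{staircase} is a finite non-empty union of boxes $(0,p]$, and its \emph{corners} are its maximal points. Let $R_a=(0,1]^d\times(0,a]$. The maps
\[
\tau_x(z,u)=\bigl(e^xz,\ e^{-x_1-\cdots-x_d}u\bigr),\qquad x\in\mathbb R^d,
\]
preserve volume and map staircases to staircases. A positive measure $\nu$ on staircases is \emph{admissible} if it is the sum of a finitely supported measure and a measure on $\{R_a:a>0\}$ whose density is at most a constant times $e^{-a}$. For such $\nu$ put
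\begin{gather*}
v(\nu)=\int|S|\,\nu(dS),\qquad
G_\nu(S)=\int\!\!\int_{\mathbb R^d}\bigl(e^{|S\cap\tau_xS'|}-1\bigr)\,dx\,\nu(dS'),\\
\En(\nu)=\int G_\nu(S)\,\nu(dS).
\end{gather*}
We call an admissible $\nu$ \emph{dominating} if $G_\nu(S)\ge|S|$ for every staircase $S$.

Truncation leaves a staircase of volume $N$ empty in the plot of $-\log F(X_i)$ against $i$. We therefore count empty staircases, with weights given by $\nu$. For a function $V$ on $(0,m]^d$ let
\[
\Gamma(V;x)=\int e^{|S|}\,\one\bigl\{V(e^xz)\ge|z|u\text{ for all corners }(z,u)\text{ of }S\bigr\}\,\nu(dS).
\]
From now on $n$ is large. Put $\lambda=L^{20d}$ and $\X=[\log\lambda,L-\log\lambda]^d$. Let $I_0$ be the set of indices in $[\lambda^2,m/\lambda^2]^d$, let $I_1=\{i\notin I_0:\lambda\le|i|\le n/\lambda\}$, and define
\begin{equation}\label{W}
W(V)=\int_{\X}\Gamma(V;x)\,dx+\sum_{i\in I_1}\frac{V(i)}{|i|}.
\end{equation}
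The sum takes care of the edges of the design. We shall see that $W(\hat V)$ has asymptotic variance $\En(\nu)L^d$ under $H_0$. If $\nu$ is dominating, truncation increases it by about $N$ or more. So we look for a dominating $\nu$ with the smallest $\En(\nu)$. For $d=1$ the solution is the measure $\nu_*(da)=e^{-a}\,dw(a)$ on the boxes $R_a$. Then $\Gamma(V;x)=w(V(e^x))$, which leads to (\ref{Wstar}).

Ranks cannot reveal a truncation point common to all observations. For this we use a ratio of spacings of the order statistics, in the manner of Pickands (1975). With $\kappa=(\log L)^2$ and $k=\lceil\kappa^5\rceil$, let
\[
P_{k,n}=\frac{X_{n-k+1,n}-X_{n-2k+1,n}}{X_{n-2k+1,n}-X_{n-3k+1,n}} .
\]
The test $\psi_n$ of level $q\in(0,1)$ rejects $H_0$ if at least one of the following occurs:
\begin{enumerate}[(i)]
\item $W(\hat V)$, or $W_n^*$ when $d=1$, exceeds its $(1-q)$-quantile under $H_0$;
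\item $\max_i\hat V_i>\kappa$;
\item $|P_{k,n}-1|\le1/\kappa$.
\end{enumerate}
Under $H_0$ the ranks form a uniform random permutation, so the quantile in (i) does not depend on $F$. For $d\ge2$ we take dominating measures $\nu_1,\nu_2,\ldots$ along which $\En$ tends to its infimum, and use $\nu=\nu_{j(n)}$ with $j(n)\to\infty$ sufficiently slowly. This choice does not depend on $F$ or $t$.

\section{Asymptotic power of tests for truncation}

The constant in (\ref{power}) is
\begin{equation}\label{cd}
c_d=\sup\bigl\{v(\nu)/\sqrt{\En(\nu)}:\ \nu\ne0\text{ positive and finitely supported}\bigr\}.
\end{equation}
This supremum describes the alternatives that are hardest to detect. The following proposition shows that it agrees with the infimum that describes the best statistic.

\begin{prop}\label{p1}$\quad$
\begin{enumerate}[(a)]
\item For every $d\ge1$ we have $0<c_d<\infty$ and $c_d^2=\inf\{\En(\nu):\nu\text{ dominating}\}$.
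\item For $d=1$ the infimum is attained at $\nu_*$, and
\[
c_1^2=a_0\Bigl(\beta+\frac{e^{-a_0}}{1+a_0}\Bigr)+\int_{a_0}^\infty\frac{e^{-a}}{1+a}\,da\approx0.587 .
\]
\end{enumerate}
\end{prop}

Let $\mathcal F_\gamma$ be the class of continuous $F$ that have a positive, continuously differentiable density $f$ on $\{0<F<1\}$ with
\[
F(1-F)\,|f'|/f^2\le\gamma .
\]
This is the condition of Cs\"org\H{o} and R\'ev\'esz (1978). It holds, for some $\gamma$, for the Pareto, generalized Pareto, Burr, Fr\'echet, Student, normal, lognormal, gamma and Weibull distributions. Below, $\inf_{H_1(t)}$ is taken over all bounds $(T_i)$ as in (\ref{model}) with $N\ge tL^{d/2}$, and $d$ is fixed.

\begin{thm}\label{t1}$\quad$
\begin{enumerate}[(a)]
\item If $F$ is continuous and belongs to a max-domain of attraction with EVI $\xi\ne-1$, then $\E\psi_n\to q$ under $H_0$.
\item For all $t>0$ and $\gamma>0$,
\[
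\liminf_{n\to\infty}\ \inf_{F\in\mathcal F_\gamma}\ \inf_{H_1(t)}\E\psi_n\ \ge\ \Phi\bigl(t/c_d+\Phi^{-1}(q)\bigr).
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{t2}
Let $F$ be continuous. Let $\tilde\psi_n$ be any tests, possibly depending on $F$ and $t$, with $\limsup\E\tilde\psi_n\le q$ under $H_0$. Then for all $t>0$,
\[
\limsup_{n\to\infty}\ \inf_{H_1(t)}\E\tilde\psi_n\ \le\ \Phi\bigl(t/c_d+\Phi^{-1}(q)\bigr).
\]
\end{thm}

\noindent{\bf Remark 1.} Letting $t\to\infty$ and $t\to0$ shows that truncation can be detected with power tending to one if $N/(\log n)^{d/2}\to\infty$. If this ratio tends to zero, no test has worst-case power above its level in the limit. For one covariate, guaranteed power $0.9$ at level $0.05$ asymptotically requires $N\approx2.24\sqrt{\log n}$.

\vspace{0.2cm}\noindent{\bf Remark 2.} The value $\xi=-1$ has to be excluded in Theorem \ref{t1}(a). A uniform distribution truncated at a common point is again uniform. Hence a test that is valid for all uniform parents has no power against this alternative. The test formed by (i) and (ii) alone has asymptotic level $q$ for every continuous $F$.

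\vspace{0.2cm}\noindent{\bf Remark 3.} For known $F$ the generalized log-likelihood ratio is $-\sum_i\log F(M_i)$. For $d=1$ its null variance is $\sum_{i,j}\max(i,j)^{-2}\sim2\log n$, and a common truncation point shifts it by exactly $N$. Its signal-to-noise ratio on $H_1(t)$ can thus be as low as $t/\sqrt2$, whereas $\psi_n$ guarantees the power corresponding to $t/0.766$.

\section{Examples}

We give three examples with $d=1$.

\vspace{0.2cm}\noindent\emph{A common truncation point.} Here $N=n\log(1+D_T)$. For known $F$, the test based on $X_{n,n}$ is consistent as soon as $N\to\infty$. The factor $\sqrt{\log n}$ is therefore the price of not knowing the shape of the bound. The test $\psi_n$ does not pay this price in full here: by Proposition \ref{p3} below, it is consistent once $N>(\log\log n)^{14}$.

\vspace{0.2cm}\noindent\emph{A bound that is active in an initial period.} Let $F(x)=1-x^{-\alpha}$, $x\geq1$, and $0<\varepsilon<1$. Take $T_i=(1+i/a)^{1/\alpha}$ for $i\le n^\varepsilon$ and $T_i=\infty$ afterwards. Then $N\sim a\varepsilon\log n$. So $\psi_n$ is consistent for fixed $a>0$, and also if $a\to0$ with $a\sqrt{\log n}\to\infty$. On the other hand, if $k'=o(n^{1-\varepsilon})$, the $k'$ largest observations all have indices above $n^\varepsilon$ with probability tending to one, under both hypotheses. Any test based on these observations alone has asymptotic power equal to its level. This includes the tests of Aban {\it et al.} (2006) and Beirlant {\it et al.} (2016, 2017) with such a $k'$.

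\vspace{0.2cm}\noindent\emph{The hardest bounds.} The alternatives in the proof of Theorem \ref{t2} are step functions with of the order of $\sqrt{\log n}$ steps, placed at random on the logarithmic time scale. The contribution of one step to $N$ has approximately the law $\nu_*/\beta$. It is at least $a_0\approx1.54$ and has mean $c_1^2/\beta\approx2.30$.

\section{Conclusion}

We have solved the asymptotic minimax problem of deciding between a non-truncated tail and a tail truncated by an unknown increasing bound.
\begin{itemize}
\item With $d$ covariates the detection boundary is of order $(\log n)^{d/2}$ missing observations, and the optimal power on this scale is (\ref{power}).
\item Neither the parent nor its EVI needs to be known. The same test is optimal in the Fr\'echet, Gumbel and Weibull domains, apart from $\xi=-1$.
\item For one covariate the constant and the optimal statistic are explicit.
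\end{itemize}
The asymptotics are in powers of $\log n$, so (\ref{power}) should be expected to be a rough approximation in practice. The quantile in (i) is exact for every $n$, but $\kappa$, $k$ and $\lambda$ were chosen for ease of proof and would need calibration in finite samples. The numerical value of $c_d$ for $d\ge2$, irregular designs in several dimensions, and parents that themselves depend on the covariates remain open.

\section*{Appendix 1. Derivation of Proposition \ref{p1}}

Since $\min(u,u')\le\sqrt{uu'}$, any $p=(z,u)$ and $p'=(z',u')$ satisfy
\begin{equation}\label{overlap}
\bigl|(0,p]\cap(0,p']\bigr|\le\sqrt{|p||p'|}\,\exp\bigl(-\tfrac12\|\log z-\log z'\|_1\bigr).
\end{equation}
Together with $e^y-1\le ye^y$ and $|R_a\cap\tau_xR_{a'}|\le\min(a,a')$, this shows that $\En(\nu)<\infty$ for admissible $\nu$.

Let $\Pi$ be a Poisson process of unit rate on $(0,\infty)^{d+1}$. The random field
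\[
\zeta_\nu(x)=\int e^{|S|}\one\{\Pi\cap\tau_xS=\emptyset\}\,\nu(dS)
\]
is stationary, with covariance function
\[
K_\nu(x)=\iint\bigl(e^{|S\cap\tau_xS'|}-1\bigr)\nu(dS)\nu(dS')\ge0 .
\]
Hence
\begin{equation}\label{var}
\En(\nu)=\int K_\nu(x)\,dx=\lim_{b\to\infty}b^{-d}\operatorname{Var}\int_{[0,b]^d}\zeta_\nu(x)\,dx .
\end{equation}
In the same way $\int G_\nu\,d\mu$ is a limit of covariances. So the Cauchy--Schwarz inequality holds for this bilinear form, and $\sqrt{\En}$ satisfies the triangle inequality. If $\nu$ is dominating, then $v(\mu)\le\int G_\nu\,d\mu\le\sqrt{\En(\mu)\En(\nu)}$ for every admissible $\mu$. Therefore
\begin{equation}\label{weak}
0<c_d^2\le\En(\nu)\qquad\text{for every dominating }\nu .
\end{equation}

\noindent{\bf Proof of (a).} \emph{Small and large values of $|p|$.} For $M\ge1$ consider the following measure on the boxes $R_a$:
\[
\nu^M=d!\,(\log2M)^{-d}\,\delta_{R_2}+2e^{-a}\one\{a>M\}\,da .
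\]
The set $\{x:p\in\tau_xR_2\}$ is a simplex of volume $(\log_+(2/|p|))^d/d!$. As $e^y-1\ge y$, the first term contributes at least $|S\cap\{|p|\le1/M\}|$ to $G_{\nu^M}(S)$. The map $(x,a)\mapsto p=\tau_x(1,\ldots,1,a)$ has Jacobian one. So the second term contributes
\[
2\int_{|p|>M}\bigl(e^{|S\cap(0,p]|}-1\bigr)e^{-|p|}\,dp\ge2(1-e^{-M})\,|S\cap\{|p|>M\}| .
\]
Thus
\begin{equation}\label{ends}
G_{\nu^M}(S)\ge\bigl|S\setminus\{1/M\le|p|\le M\}\bigr| .
\end{equation}
In particular $\nu^1$ is dominating, and $c_d<\infty$ by (\ref{weak}). Also $\En(\nu^M)\to0$ as $M\to\infty$, by dominated convergence.

\vspace{0.2cm}\noindent\emph{A finite extremal problem.} Fix $r>1$, let $M$ be a power of $r$, and let $b$ be a large multiple of $\log r$. Let $\mathcal P$ be the set of points $p=(z,u)$ whose coordinates are integer powers of $r$, with $z\in[1,e^b)^d$ and $1/M\le|p|\le M$. It has $O(b^d)$ elements. Put
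\[
\pi(S)=(r-1)(\log r)^d\sum_{p\in\mathcal P\cap S}|p| .
\]
For $p\in\mathcal P\cap S$ the cells $(p/r,p]$ are disjoint subsets of $S$, so that $\pi(S)\le r^{d+1}|S|$. Let $\omega(a)$ be the measure of $\{x:\tau_x(1,\ldots,1,a)\in S\}$. Since $\omega$ is non-increasing,
\begin{equation}\label{avg}
\int\pi(\tau_xS)\,dx=b^d\!\!\sum_{a\in r^{\mathbb Z}\cap[1/M,M]}\!\!(r-1)a\,\omega(a)\ \ge\ b^d\,\bigl|S\cap\{1/M\le|p|\le M\}\bigr| .
\end{equation}

Let $\mathcal C$ be the finite family of staircases with all corners in $\mathcal P$. Maximize $2\int\pi\,d\mu-K_\mu(0)$ over positive measures $\mu$ on $\mathcal C$. The quadratic form $K_\mu(0)$ has strictly positive coefficients, so a maximizer $\mu\ne0$ exists. The first order conditions are
\begin{equation}\label{kkt}
\int\bigl(e^{|S\cap S'|}-1\bigr)\mu(dS')\ge\pi(S),\qquad S\in\mathcal C,
\end{equation}
with equality on the support of $\mu$. Hence $K_\mu(0)=\int\pi\,d\mu\le r^{d+1}v(\mu)$. Inequality (\ref{kkt}) extends to every staircase $S$, by applying it to the union of the boxes $(0,p]$ with $p\in\mathcal P\cap S$. Now (\ref{avg}) and (\ref{ends}) show that $b^{-d}\mu+\nu^M$ is dominating.

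\vspace{0.2cm}\noindent\emph{The size of $\En(\mu)$.} Put $b'=b+\sqrt b$ and $\bar K(x)=\sum_{j\in\mathbb Z^d}K_\mu(x+b'j)$. This is the limit of the normalized covariance of $\sum_j\zeta_\mu(b'j)$ and $\sum_j\zeta_\mu(x+b'j)$, the sums being taken over growing cubes. By Cauchy--Schwarz, $\bar K(x)\le\bar K(0)$. Therefore
\[
\En(\mu)=\int_{[0,b']^d}\bar K(x)\,dx\le(b')^d\,\bar K(0).
\]
For $j\ne0$ and $S,S'\in\mathcal C$, (\ref{overlap}) gives
\[
|S\cap\tau_{b'j}S'|\le M(\#\mathcal P)^2e^{-\sqrt b\|j\|_\infty/2}.
\]
Next assign to each member of $\mathcal C$ one of its corners. Members with the same assigned corner overlap in volume at least $1/M$, so that $\mu(\mathcal C)^2\le M\,\#\mathcal P\,K_\mu(0)$. The last two bounds give $\bar K(0)=(1+o(1))K_\mu(0)$ as $b\to\infty$. By (\ref{cd}),
\[
\En(\mu)\le(1+o(1))\,b^dr^{d+1}v(\mu)\le(1+o(1))\,b^dr^{d+1}c_d\sqrt{\En(\mu)} .
\]
Consequently $\sqrt{\En(b^{-d}\mu+\nu^M)}\le(1+o(1))r^{d+1}c_d+\sqrt{\En(\nu^M)}$. Let $b\to\infty$, then $M\to\infty$, then $r\to1$. With (\ref{weak}) this proves (a). \qed

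\vspace{0.3cm}\noindent{\bf Proof of (b).} The left side of (\ref{a0}) minus the right side is a power series with leading term $a^3/2$ and all later coefficients negative. Its values at $1.5$ and $1.6$ are $0.08\ldots$ and $-0.19\ldots$. So $a_0$ is unique and lies in $(1.5,1.6)$.

We have $w(a_0)=\beta e^{a_0}-1+(1+a_0)^{-2}$. This is positive, because $\beta e^{a_0}>a_0^2/(1+a_0)>0.9$ and $(1+a_0)^{-2}>0.14$. For $a>a_0$ we have $w'(a)=1-(1+a)^{-2}-2(1+a)^{-3}\in(0,1)$. So $\nu_*$ is admissible. Integration shows that $\varphi(a):=\int\log_+(s/a)\,\nu_*(ds)$ is given by
\[
\varphi(a)=\frac{e^{-a}}{1+a}\quad(a\ge a_0),\qquad \varphi(a)=\varphi(a_0)+\beta\log\frac{a_0}a\quad(a<a_0).
\]
Define $g$ by $(ag')'=(1+a)e^a\varphi$, with $g$ and $ag'$ vanishing at $0$. On $(0,a_0]$,
\[
g=(e^a-1)\varphi+2\beta H,\qquad g'=e^a\varphi+\beta(e^a-1)/a .
\]
The definitions of $\beta$ and $a_0$ say exactly that $g'(a_0)=1$ and $g(a_0)=a_0$. Hence $g(a)=a$ for $a\ge a_0$. The function $\rho=g/a-g'$ is bounded and continuously differentiable, and it vanishes on $[a_0,\infty)$. We claim that
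\begin{equation}\label{rho}
0\le-\rho'\le\varphi,\qquad\text{and hence }\rho\ge0 .
\end{equation}

Only $a<a_0$ has to be considered. There $-\rho'=\varphi P_1-\beta P_2$, with
\[
P_1=\sum_{j\ge1}\frac{j^2a^{j-1}}{(j+1)!},\qquad P_2=\sum_{j\ge1}\frac{2j\,a^{j-1}}{(j+1)\,(j+1)!}.
\]
Comparing coefficients gives $aP_2\le\frac34P_1$ and $P_1'\le\frac43P_1$; the ratios of the coefficients are $2j(j+2)/(j+1)^3$ and $(j+1)^2/(j(j+2))$. Therefore
\[
\Bigl(\frac\varphi\beta-\frac{P_2}{P_1}\Bigr)'\le-\frac1a+\frac{P_2P_1'}{P_1^2}\le0 .
\]
The function in brackets equals $-\rho'/(\beta P_1)$ and vanishes at $a_0$. This proves $-\rho'\ge0$.

For $-\rho'\le\varphi$ it suffices to show that $P_1-1\le a^2P_2$ and $a^2\varphi\le\beta$. For $j\ge1$ the coefficient of $a^{j+1}$ in $a^2P_2-P_1$ is $\{\frac{2j}{j+1}-\frac{j+2}{j+3}\}/(j+1)!>0$. Using $a^j\ge1+j(a-1)$ we obtain
\[
a^2P_2-P_1+1\ge\frac12-\frac{2a}3+\frac{a^2}8+\frac{4a^3}{45}+\frac{a^4}{36}\ge\frac{41-14a}{360}>0 .
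\]
Further, $a^2\varphi/\beta=a^2\{b_0+\log(a_0/a)\}$ with $b_0=(1-e^{-a_0})/a_0^2<0.356$. The maximum of this expression is $a_0^2e^{2b_0-1}/2<1.28\,e^{-0.288}<1$. This proves (\ref{rho}).

Now let $S=\{(z,u):0<u\le h(z)\}$ be a staircase, and put $A(z,u)=|S\cap(0,z]\times(0,u]|$. The function $e^{A(z,u)}-1$ is the integral of $e^A(\one_S+A_zA_u)$ over $(0,z]\times(0,u]$, where subscripts denote partial derivatives. The pairs $(x,a)$ with $(z,u)\in\tau_xR_a$ have measure $\varphi(zu)$ under $dx\,\nu_*(da)$. By Fubini's theorem,
\[
G_{\nu_*}(S)=\iint\varphi(zu)\,e^{A}\,(\one_S+A_zA_u)\,dz\,du .
\]
On $S$ we have $A=zu$, so $S$ contributes $\int h(z)g'(zh(z))\,dz$. Outside $S$ we have $A_z=h(z)$ and $A_u=|\{y<z:h(y)>u\}|$. By $e^A\ge1$ and (\ref{rho}), the complement of $S$ contributes at least
\begin{align*}
\iint_{y<z}h(z)\int_{h(z)}^{h(y)}\varphi(zu)\,du\,dy\,dz
&\ge\iint_{y<z}\frac{h(z)}z\bigl\{\rho(zh(z))-\rho(zh(y))\bigr\}\,dy\,dz\\
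&\ge\iint_{y<z}\frac{h(z)\rho(zh(z))-h(y)\rho(zh(y))}z\,dy\,dz\\
&=\int h(z)\Bigl\{\rho(zh(z))-\frac{g(zh(z))}{zh(z)}+1\Bigr\}dz .
\end{align*}
Here terms with a factor $h=0$ are zero, and the last step uses $\int_a^\infty\rho(s)\,ds/s=g(a)/a-1$. Adding the two contributions and using the definition of $\rho$ gives $G_{\nu_*}(S)\ge\int h=|S|$. So $\nu_*$ is dominating.

If $S=R_a$, then $A_zA_u=0$ outside $S$, so $G_{\nu_*}(R_a)=g(a)$. This equals $a$ on the support of $\nu_*$. Hence $\En(\nu_*)=v(\nu_*)=\int_0^\infty\varphi$, which is the stated value. Finally, restrict $\nu_*$ to a large bounded interval and round $a$ down to a fine grid. This does not increase $\En$, and it changes $v$ as little as we please. So $c_1^2\ge v(\nu_*)^2/\En(\nu_*)=\En(\nu_*)$, and (\ref{weak}) gives equality. \qed

\section*{Appendix 2. Proofs of Theorems \ref{t1} and \ref{t2}}

The variables $Y_i=-\log F(X_i)$ are independent, $Y_i-\theta_i$ is standard exponential, and $\theta_i$ is non-increasing in $i$. Let $\hat\Lambda(u)=\#\{j:Y_j<u\}$. Its mean is
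\[
\Lambda(u)=\sum_j\bigl(1-e^{-(u-\theta_j)_+}\bigr),
\]
and its variance is at most $\Lambda(u)$. Almost surely
\begin{equation}\label{VY}
\hat V_i=-|i|\log\Bigl(1-n^{-1}\hat\Lambda\bigl(\min_{j\le i}Y_j\bigr)\Bigr),
\end{equation}
so the law of $\hat V$ depends on $\theta$ only. Put
\[
B=\kappa^7,\qquad \Theta=\{\theta:|i|\theta_i\le B\text{ for all }i\}.
\]
Proposition \ref{p2} treats $\theta\in\Theta$, and Proposition \ref{p3} treats all other $\theta$. The letter $C$ denotes constants that depend only on $d$, $\nu$ and $\gamma$. We call an index \emph{dyadic} if its coordinates are powers of two. There are $O(L^d)$ dyadic indices, and every index $i$ satisfies $j\le i<2j$ for one dyadic $j$.

It is convenient to construct the $Y_i$ from $\Pi$. Let
\[
\Pi_\theta=\{(y,u+\theta_{\lceil y\rceil}):(y,u)\in\Pi,\ y\in(0,m]^d\}.
\]
This is a unit rate Poisson process on the region above $S_\theta=\{(y,u):y\in(0,m]^d,\ 0<u\le\theta_{\lceil y\rceil}\}$. Take for $Y_i$ the lowest height of a point with $\lceil y\rceil=i$, and define
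\[
V_\theta(z)=|z|\min\{u:(y,u)\in\Pi_\theta,\ y\le z\}.
\]
Then $V_\theta(i)=|i|\min_{j\le i}Y_j$. Since $-\log\PP(V_\theta(z)>a)$ is $1$-Lipschitz in $a$, the density of $V_\theta(z)$ is at most one.

\begin{prop}\label{p2}
Let $\nu$ be dominating. Then, as $n\to\infty$,
\begin{enumerate}[(a)]
\item $W(\hat V)-W(V_\theta)\to_p0$, uniformly in $\theta\in\Theta$;
\item $L^{-d/2}\{W(V_0)-\E W(V_0)\}\to_d\mathcal N(0,\En(\nu))$;
\item $W(V_\theta)\ge W(V_0)+N-o_p(N+L^{d/2})$, uniformly in $\theta\in\Theta$.
\end{enumerate}
\end{prop}

\noindent{\bf Proof.} Since $\nu$ is admissible, $\Gamma(V;x)$ is a Lipschitz function of $V(e^x)$ plus a finite linear combination of finite products of indicators $\one\{V(e^xz)\ge a\}$. It is non-decreasing in $V$, and $0\le\Gamma(V;x)\le C(1+V(e^x))$. For $x\in\X$ it involves $V$ only at points of $[\lambda/C,Cm/\lambda]^d$.

\vspace{0.2cm}\noindent\emph{Localization.} Define $V'_\theta(z)$ like $V_\theta(z)$, but using only the points with $z/\lambda<y\le z$. For $z/2<y\le z$ we have $\theta_{\lceil y\rceil}\le2^dB/|z|$. Hence
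\begin{equation}\label{tail}
V_\theta(z)\le V_\theta'(z)\le2^d(B+E_z),
\end{equation}
with $E_z$ standard exponential. For $\theta=0$ the term $B$ can be omitted. The part of $(0,z]$ that is ignored by $V'_\theta(z)$ has volume at most $d|z|/\lambda$. Conditioning on $V'_\theta(z)$ therefore gives
\[
\PP\bigl(V_\theta(z)\ne V'_\theta(z)\bigr)\le d\,\E V'_\theta(z)/\lambda\le CB/\lambda .
\]
By H\"older's inequality,
\begin{equation}\label{loc}
\Bigl\|\int_\X\{\Gamma(V'_\theta;x)-\Gamma(V_\theta;x)\}\,dx\Bigr\|_2\le CL^dB(B/\lambda)^{1/4}\to0 .
\end{equation}
The pair $(\Gamma(V'_\theta;x),\Gamma(V'_0;x))$ depends only on the points of $\Pi$ with $e^x/(C\lambda)\le y\le Ce^x$. As a random field in $x$ it therefore has dependence range $O(\log L)$.

\vspace{0.2cm}\noindent\emph{Part (a).} Put $\eta=L^{-d-1}$. We have $V_\theta(i)\le2^dV_\theta(j)$ for $j\le i<2j$. So (\ref{tail}) and a union bound over the dyadic indices give $\max_iV_\theta(i)\le CB$ with probability tending to one.

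Let $s\in[\lambda/C,Cn/\lambda]$ be a power of two, and let $0\le a\le CB$. We have $nu-N-nu^2\le\Lambda(u)\le nu$ and $N\le B(1+L)^d$. So $s\hat\Lambda(a/s)/n$ has mean $a+o(\eta^2)$ and variance at most $CB/\lambda$. Apply Chebyshev's inequality, with deviation $\eta^2$, to all such $s$ and to all $a$ in a grid of mesh $\eta^2$. The total failure probability is $O(LB^2/(\lambda\eta^6))\to0$. By monotonicity in $a$ we get $|s\hat\Lambda(a/s)/n-a|\le C\eta^2$ for all these $s$ and all $a\le CB$.

Now choose $s\le|i|<2s$ and $a=s\min_{j\le i}Y_j$ in (\ref{VY}). Linearizing the logarithm costs $O(B^2/\lambda)$. Thus, on an event $\Omega$ whose probability tends to one, $\max_iV_\theta(i)\le CB$ and
\begin{equation}\label{rank}
|\hat V_i-V_\theta(i)|\le C\eta^2\qquad\text{whenever }\lambda/C\le|i|\le Cn/\lambda .
\end{equation}
This settles the sum over $I_1$ in (\ref{W}).

For $z\in[\lambda/C,Cm/\lambda]^d$ we have $|\lceil z\rceil|/|z|=1+O(1/\lambda)$. Conditioning on $V_\theta(z)$ shows that the minima defining $V_\theta(z)$ and $V_\theta(\lceil z\rceil)$ coincide, except with probability $O(B/\lambda)$. When they coincide and $\Omega$ holds, $|\hat V(z)-V_\theta(z)|\le\eta$. On $\Omega$ both $\Gamma(\hat V;x)$ and $\Gamma(V_\theta;x)$ are $O(B)$. From the form of $\Gamma$ and the bound on the density of $V_\theta(z)$ we get
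\[
\E\bigl[\,|\Gamma(\hat V;x)-\Gamma(V_\theta;x)|\,\one_\Omega\bigr]\le C\eta+CB^2/\lambda .
\]
The integral of this bound over $\X$ tends to zero, which proves (a).

\vspace{0.2cm}\noindent\emph{Part (b).} The pair $V_0(i)/|i|$, $V_0(j)/|j|$ has the bivariate exponential distribution of Marshall and Olkin (1967), with covariance
\[
\frac{|i\wedge j|}{|i||j|(|i|+|j|-|i\wedge j|)}\le\frac{|i\wedge j|}{(|i||j|)^{3/2}} .
\]
The right side factorizes over the coordinates, and its sum over $j$ is at most $4^d/|i|$. So the sum over $I_1$ in $W(V_0)$ has variance at most
\[
4^d\sum_{i\notin I_0}\frac1{|i|}=O(L^{d-1}\log L)=o(L^d).
\]
Next, $\Gamma(V_0;x)=\zeta_\nu(x)$ almost surely. By (\ref{var}) and (\ref{loc}), the variance of $\int_\X\Gamma(V_0';x)\,dx$ is asymptotic to $\En(\nu)L^d$. Cutting $\X$ along the integer lattice writes this integral as a sum of $O(L^d)$ terms with bounded third moments and dependence range $\varrho=O(\log L)$.

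We use Theorem 2.6 of Chen and Shao (2004): if $(\epsilon_j)$ is a centred $\varrho$-dependent field on a finite subset of $\mathbb Z^d$ whose sum has variance one, then the Kolmogorov distance between the law of the sum and $\Phi$ is at most $75(10\varrho+1)^{2d}\sum_j\E|\epsilon_j|^3$. Here this bound is $O((\log L)^{2d}L^{-d/2})$, and (b) follows.

\vspace{0.2cm}\noindent\emph{Part (c).} If $|i|<\lambda$, all coordinates of $i$ are below $\lambda$. If $|i|>n/\lambda$, all are above $m/\lambda$. So the indices outside $I_0\cup I_1$ contribute at most $CB(\log L)^d=o(L^{d/2})$ to $N$. By monotonicity of $\theta$ we have $V_\theta(i)\ge V_0(i)+|i|\theta_i$, so the sum in (\ref{W}) increases by at least $\sum_{I_1}\theta_i$. In view of (\ref{loc}) it remains to study
\[
\Xi=\int_\X\Xi(x)\,dx,\qquad\Xi(x)=\Gamma(V'_\theta;x)-\Gamma(V'_0;x)\ge0 .
\]

Let $S^\circ\subset S_\theta$ be the union of the boxes with corners $(i,\theta_i)$, $i\in I_0$. Then $|S^\circ|\ge\sum_{I_0}\theta_i$. For $x\in\X$ we have $\E\Gamma(V_\theta;x)=\int e^{|S_\theta\cap\tau_xS|}\nu(dS)$. Hence
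\[
\E\Xi\ge G_\nu(S^\circ)-\int_{\mathbb R^d\setminus\X}\int\bigl(e^{|S^\circ\cap\tau_xS|}-1\bigr)\nu(dS)\,dx-o(1).
\]
The set $S^\circ$ is covered by $O(L^d)$ boxes with corners $(2j,B/|j|)$, where $j$ is dyadic and $\log(2j)$ is at distance at least $\log(\lambda/2)$ from $\mathbb R^d\setminus\X$ in the maximum norm. By (\ref{overlap}), for $S$ in the support of $\nu$ we have $|S^\circ\cap\tau_xS|\le\sqrt{|S|}\,\chi(x)$, where $\chi(x)=C\sqrt B\sum_je^{-\|x-\log(2j)\|_1/2}$. Both the supremum and the integral of $\chi$ over $\mathbb R^d\setminus\X$ are $O(L^d\sqrt{B/\lambda})=o(1)$. As $\nu$ has an exponential tail, the double integral is $o(1)$. Since $\nu$ is dominating,
\[
\E\Xi\ge\sum_{i\in I_0}\theta_i-o(1).
\]

By (\ref{tail}), $0\le\Xi(x)\le C(B+E_{e^x})$. Splitting according to whether $E_{e^x}\le B$ gives $\E\Xi(x)^2\le CB\,\E\Xi(x)+CB^2e^{-B}$. Because of the finite dependence range,
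\[
\operatorname{Var}\Xi\le C(\log L)^d\int_\X\E\Xi(x)^2\,dx\le C(\log L)^d(B\,\E\Xi+1).
\]
This is $o((\E\Xi+L^{d/2})^2)$. So $\Xi=\E\Xi+o_p(\E\Xi+L^{d/2})$, and (c) follows. \qed

\begin{prop}\label{p3}$\quad$
\begin{enumerate}[(a)]
\item Under $H_0$ the probability of event (ii) tends to zero. So does that of event (iii), if $F$ is as in Theorem \ref{t1}(a).
\item The probability that (ii) or (iii) occurs tends to one, uniformly in $F\in\mathcal F_\gamma$ and $\theta\notin\Theta$.
\end{enumerate}
\end{prop}

\noindent{\bf Proof.} (a) Under $H_0$, $nF_n(M_j)$ is the largest of $|j|$ ranks drawn without replacement. So $\PP(F_n(M_j)\le y)\le y^{|j|}$, that is, $\PP(\hat V_j\ge a)\le e^{-a}$. Also $\hat V_i\le2^d\hat V_j$ for $j\le i<2j$. Hence (ii) has probability $O(L^de^{-\kappa/2^d})\to0$.

The domain of attraction condition states that increments of the tail quantile function, suitably scaled, converge locally uniformly to those of $(y^\xi-1)/\xi$ (de Haan and Ferreira, 2006, Chapter 1). Since $k\to\infty$ and $k/n\to0$, we have $(n/k)(1-F(X_{n-rk+1,n}))\to_pr$ for $r=1,2,3$. Therefore
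\[
P_{k,n}\to_p\int_1^2s^{-\xi-1}ds\Big/\int_2^3s^{-\xi-1}ds ,
\]
and this limit differs from one when $\xi\ne-1$.

\vspace{0.2cm}\noindent(b) By (\ref{VY}), $\hat V_i\ge|i|\hat\Lambda(\theta_i)/n$. Suppose that $|i|\Lambda(\theta_i)\ge2\kappa n$ for some $i$. Then $\Lambda(\theta_i)\ge2\kappa$, and by Chebyshev's inequality (ii) has probability at least $1-2/\kappa$. We may therefore assume that $|i|\Lambda(\theta_i)<2\kappa n$ for all $i$.

Let $i_*$ be the index with all coordinates equal to $\lceil m/2\rceil$, and put $\theta_*=\theta_{i_*}$ and $\Delta_i=(\theta_i-\theta_*)_+$. We have $|i_*|\ge2^{-d}n$, and at least $2^{-d}n$ indices $j$ satisfy $\theta_j\le\theta_*$. The latter gives $\Lambda(\theta_i)\ge2^{-d-1}n\min(\Delta_i,1)$. With $C_0=2^{d+2}$ we obtain
\begin{equation}\label{flat}
\Lambda(\theta_*)\le C_0\kappa,\qquad\min(\Delta_i,1)<C_0\kappa/|i|\quad\text{for all }i .
\end{equation}

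\emph{First, let $n\theta_*<B/2$.} Choose $i$ with $|i|\theta_i>B$. Then $|i|\Delta_i>B/2$, and (\ref{flat}) forces $|i|<C_0\kappa$. Hence $\theta_i>B/(C_0\kappa)\ge2\kappa+2$. By (\ref{flat}) again, $\theta_j\le2$ whenever $|j|\ge C_0\kappa$. Since $F_n(M_i)\le n^{-1}\#\{j:Y_j\ge\theta_i\}$,
\[
\E F_n(M_i)\le e^{-2\kappa}+(C_0\kappa)^d/n=o(e^{-\kappa}).
\]
By Markov's inequality, $\hat V_i>\kappa$ with probability tending to one.

\emph{Secondly, let $n\theta_*\ge B/2$.} By (\ref{flat}),
\[
\sum_j\min\Bigl(\Delta_j,\frac{4k}n\Bigr)\le\sum_j\Bigl(\frac{4C_0\kappa k}{n|j|}\Bigr)^{1/2}\le C\sqrt{\kappa k}=O(\kappa^3).
\]
For $0\le s\le4k$ we have
\[
s-\sum_j\min\Bigl(\Delta_j,\frac{4k}n\Bigr)-\frac{s^2}n\le\Lambda\Bigl(\theta_*+\frac sn\Bigr)\le s+C_0\kappa ,
\]
so that $\Lambda(\theta_*+s/n)=s+O(\kappa^3)$. The standard deviation of $\hat\Lambda$ at these points is $O(\kappa^{5/2})$. Hence, with probability tending to one, the $rk$-th smallest $Y_j$ equals $\theta_*+(k/n)(r+O(\kappa^{-2}))$ for $r=1,2,3$.

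The observations are $X_j=Q(Y_j)$ with $Q(u)=F^{-1}(e^{-u})$. For $F\in\mathcal F_\gamma$,
\[
\bigl|(\log|Q'|)'(u)\bigr|=\Bigl|\frac{Ff'}{f^2}(Q(u))-1\Bigr|\le1+\gamma+\frac\gamma u .
\]
On $[\theta_*,\theta_*+4k/n]$ the function $\log|Q'|$ therefore varies by $O(k/B)=O(\kappa^{-2})$. It follows that $P_{k,n}=1+O(\kappa^{-2})$, so that (iii) occurs with probability tending to one. \qed

\vspace{0.3cm}\noindent{\bf Proof of Theorem \ref{t1}.} Put
\[
\hat W=\frac{W(\hat V)-\E W(V_0)}{\sqrt{\En(\nu)L^d}} .
\]
Proposition \ref{p2} holds for each $\nu_j$, and its statements involve neither $F$ nor $t$. By a diagonal argument they remain valid for $\nu=\nu_{j(n)}$ if $j(n)\to\infty$ slowly enough, with limit variance $c_d^2$ by Proposition \ref{p1}. For $d=1$ we simply take $\nu=\nu_*$. Thus $\hat W\to_d\mathcal N(0,1)$ under $H_0$, and for all $t>0$ and all real $y$,
\begin{equation}\label{shift}
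\liminf_{n\to\infty}\ \inf\bigl\{\PP_\theta(\hat W>y):\theta\in\Theta,\ N\ge tL^{d/2}\bigr\}\ge\Phi(t/c_d-y).
\end{equation}
The null $(1-q)$-quantile of $\hat W$ tends to $-\Phi^{-1}(q)$. For the test based on $W(\hat V)$, part (a) now follows from Proposition \ref{p3}(a), and part (b) from (\ref{shift}) and Proposition \ref{p3}(b).

For $d=1$ the integral in $W(\hat V)$ equals $\int_\lambda^{n/\lambda}w(\hat V_{\lceil z\rceil})\,dz/z$. Unless (ii) occurs, we therefore have
\[
|W_n^*-W(\hat V)|\le C\kappa\log L=o(\sqrt L).
\]
Event (ii) is negligible under $H_0$, and it leads to rejection in any case. So the same conclusions hold with $W_n^*$. \qed

\vspace{0.3cm}\noindent{\bf Proof of Theorem \ref{t2}.} Since $F$ is continuous, every non-increasing $\theta\ge0$ arises from bounds as in (\ref{model}). The likelihood ratio with respect to $H_0$ is $e^N\one\{Y_i\ge\theta_i\text{ for all }i\}$. Let $Z$ be its average under a prior on $\theta$, and let $\theta,\theta'$ be independent draws from this prior. Writing $\E_0$ for expectation under $H_0$, we have
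\begin{equation}\label{second}
\E_0Z^2=\E\exp\Bigl(\sum_i\min(\theta_i,\theta'_i)\Bigr)=\E e^{|S_\theta\cap S_{\theta'}|}.
\end{equation}

\noindent\emph{The prior.} Fix $t'>t$ and a finitely supported $\nu\ne0$, of total mass $\|\nu\|$. Put $\varepsilon=t'/(v(\nu)L^{d/2})$. Place in $\X$ cubes $J$ of side $L^{1/4}$, at mutual distance at least $\log\lambda$, with total volume $(1-o(1))L^d$. Independently for each cube define a set $U_J$ as follows. With probability $\varepsilon|J|\|\nu\|$, which tends to zero, let $U_J=\tau_xS$, where $x$ is uniform on $J$ and $S$ is independent of $x$ with law $\nu/\|\nu\|$. Otherwise let $U_J$ be empty. Put
\[
U=\bigcup_JU_J,\qquad\theta_i=\sup\{u:(i,u)\in U\},\qquad\sup\emptyset=0 .
\]
Then $\theta$ is non-increasing and $|i|\theta_i\le C$, so that $\theta\in\Theta$.

The set $S_\theta$ is obtained from $U$ by replacing each corner $(z,u)$ by $(\lfloor z\rfloor,u)$, and all coordinates of $z$ exceed $\lambda/C$. Hence $S_\theta\subset U$ and $N\ge(1-C/\lambda)^d|U|$. By (\ref{overlap}), sets belonging to different cubes overlap in volume $O(\lambda^{-1/2})$. The sum of all these overlaps is $O(L^{2d}\lambda^{-1/2})=o(1)$. The sum $\sum_J|U_J|$ has mean $(t'+o(1))L^{d/2}$ and variance $O(L^{d/2})$. So $N\ge tL^{d/2}$ with prior probability tending to one. Moreover, by (\ref{second}) and independence,
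\begin{align*}
\E_0Z^2\le e^{o(1)}\prod_J\E e^{|U_J\cap U'_J|}
&=e^{o(1)}\prod_J\Bigl(1+\varepsilon^2\int_J\int_JK_\nu(x-x')\,dx\,dx'\Bigr)\\
&\le\exp\Bigl(\frac{t'^2\En(\nu)}{v(\nu)^2}+o(1)\Bigr).
\end{align*}
Put $s=t/c_d$. Let $t'\downarrow t$ and let $\nu$ approach the supremum in (\ref{cd}), both slowly with $n$. We obtain priors under which $\{\theta\in\Theta,\ N\ge tL^{d/2}\}$ has probability tending to one, and for which $\limsup\E_0Z^2\le e^{s^2}$.

\vspace{0.2cm}\noindent\emph{The limit of $Z$.} We identify $Z$ by showing that one statistic accounts for its whole second moment, as in Janson (1995). Let $\mathcal N$ be standard normal, $\ell(y)=e^{sy-s^2/2}$ and $\ell_M=\min(\ell,M)$. The function $\ell_M$ is bounded, continuous and non-decreasing. So (\ref{shift}) gives
\[
\liminf\E_0\bigl[Z\ell_M(\hat W)\bigr]\ge\E\ell_M(\mathcal N+s)=\E\bigl[\ell(\mathcal N)\ell_M(\mathcal N)\bigr].
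\]
Also $\E_0\ell_M(\hat W)^2\to\E\ell_M(\mathcal N)^2$, and $e^{s^2}=\E\ell(\mathcal N)^2$. Expanding the square, we find
\[
\limsup\E_0\bigl(Z-\ell_M(\hat W)\bigr)^2\le\E\bigl(\ell(\mathcal N)-\ell_M(\mathcal N)\bigr)^2 ,
\]
which tends to zero as $M\to\infty$. Hence $\E_0(Z-a)_+\to\E(\ell(\mathcal N)-a)_+$ for every $a>0$.

Take $a=\ell(-\Phi^{-1}(q))$. Since $\tilde\psi_nZ\le a\tilde\psi_n+(Z-a)_+$,
\[
\limsup\E_0[\tilde\psi_nZ]\le aq+\E(\ell(\mathcal N)-a)_+=\Phi\bigl(s+\Phi^{-1}(q)\bigr).
\]
Now $\E_0[\tilde\psi_nZ]$ is the average power under the prior, and the prior probability of $H_1(t)$ tends to one. This proves the theorem. \qed

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Aban, I.B., Meerschaert, M.M. and Panorska, A.K. (2006). Parameter estimation for the truncated Pareto distribution. {\it J. Amer. Statist. Assoc.} 101, 270--277.
\item Beirlant, J., Fraga Alves, M.I., Gomes, M.I. and Meerschaert, M.M. (2014). Extreme value statistics for truncated Pareto-type distributions. arXiv:1410.4097.
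\item Beirlant, J., Fraga Alves, I. and Gomes, I. (2016). Tail fitting for truncated and non-truncated Pareto-type distributions. {\it Extremes} 19, 429--462.
\item Beirlant, J., Fraga Alves, I. and Reynkens, T. (2017). Fitting tails affected by truncation. {\it Electron. J. Statist.} 11, 2026--2065.
\item Chakrabarty, A. and Samorodnitsky, G. (2012). Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not? {\it Stoch. Models} 28, 109--143.
\item Chen, L.H.Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. {\it Ann. Probab.} 32, 1985--2028.
\item Cs\"org\H{o}, M. and R\'ev\'esz, P. (1978). Strong approximations of the quantile process. {\it Ann. Statist.} 6, 882--894.
\item de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. Springer.
\item Ingster, Yu.I. and Suslina, I.A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
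\item Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. {\it Combin. Probab. Comput.} 4, 369--405.
\item Marshall, A.W. and Olkin, I. (1967). A multivariate exponential distribution. {\it J. Amer. Statist. Assoc.} 62, 30--44.
\item McGarr, A. (2014). Maximum magnitude earthquakes induced by fluid injection. {\it J. Geophys. Res. Solid Earth} 119, 1008--1019.
\item Pickands, J. (1975). Statistical inference using extreme order statistics. {\it Ann. Statist.} 3, 119--131.
\item Rei\ss, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. {\it Bernoulli} 23, 1022--1055.
\item Rei\ss, M. and Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. {\it Bernoulli} 25, 2597--2619.
\item Schultz, R., Villiger, L., Gischig, V. and Wiemer, S. (2026). Interpreting the cause of bound earthquakes at underground injection experiments. {\it Solid Earth} 17, doi:10.5194/se-17-617-2026.
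\item van der Elst, N.J., Page, M.T., Weiser, D.A., Goebel, T.H.W. and Hosseini, S.M. (2016). Induced earthquake magnitudes are as large as (statistically) expected. {\it J. Geophys. Res. Solid Earth} 121, 4575--4590.
\item Wei, Y., Wainwright, M.J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. {\it Ann. Statist.} 47, 994--1024.
\end{description}
}

\end{document}
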